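# The Power of the Simple Fixpoint Algorithm for Consistent Query Answering on Queries with Disjoint Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira, Padmanabha, Segoufin and Sirangelo introduced a fixpoint algorithm $\mathrm{Cert}_k$ for consistent query answering under primary keys, and determined when it is correct for self-join-free queries and for path queries. We determine when it is correct for all constant-free boolean conjunctive queries with *disjoint keys*. This means that keys are nonempty, no variable occupies two key positions, and no key variable is repeated inside its atom. Keys may be composite, and self-joins and cycles are allowed.

Let $q$ be constant-free, and either self-join-free or with disjoint keys. We show that $\mathrm{Cert}_k$ is correct for some $k$ if and only if certainty of $q$ is definable in least fixpoint logic, or even in finite-variable infinitary logic. This property is decidable, and when it holds $k=\max(3,|q|)^4$ suffices. When it fails, certainty is either coNP-complete, or solvable in polynomial time by a new matroid algorithm and at least as hard as bipartite matching. In particular, the PTIME/coNP-complete dichotomy holds for constant-free queries with disjoint keys.

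## 1 Introduction

A database that violates its primary keys can be repaired by keeping one fact for each key value. A boolean query is *certain* if it holds in every repair [ABC99]. For a fixed conjunctive query $q$, the problem $\mathsf{certain}(q)$ of testing this is in coNP. It has been conjectured to be always in PTIME or coNP-complete (see [AK09]).

Figueira, Padmanabha, Segoufin and Sirangelo [FPSS25] proposed a polynomial time algorithm $\mathrm{Cert}_k(q)$ that applies to every query. It never accepts wrongly, but it may reject wrongly. Their main theorem says exactly when it is correct for self-join-free queries and path queries, and shows that $\mathsf{certain}(q)$ is coNP-hard for the other queries of these two classes.

The picture changes when self-joins lie on a cycle. For
$$q_4=R(\underline x\,yz)\wedge R(\underline z\,xy)$$
they prove that certainty is in PTIME and that no $\mathrm{Cert}_k$ computes it. They ask for a decidable characterization of the queries on which the algorithm is correct.

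### 1.1 Contributions

We give such a characterization for constant-free queries with disjoint keys. This class contains all path queries, all constant-free rooted tree queries, and $q_4$. It puts no bound on the number of atoms or the size of keys. Write $|q|$ for the number of atoms of $q$, and $L^\omega_{\infty\omega}$ for infinitary logic with finitely many variables.

**Theorem 1.1.** *Let $q$ be a constant-free boolean conjunctive query that is self-join-free or has disjoint keys, and let $m=\max(3,|q|)$. One can effectively assign to $q$ one of three types, with the following properties.*

- *Type I: $\mathrm{Cert}_{m^4}(q)$ computes $\mathsf{certain}(q)$.*
- *Type II: $\mathsf{certain}(q)$ is in PTIME and is not definable in $L^\omega_{\infty\omega}$. Bipartite matching reduces to its complement in logarithmic space.*
- *Type III: $\mathsf{certain}(q)$ is coNP-complete and is not definable in $L^\omega_{\infty\omega}$.*

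Each $\mathrm{Cert}_k(q)$ is definable in least fixpoint logic (LFP), which is contained in $L^\omega_{\infty\omega}$. This gives the following consequence, with no complexity assumption.

**Corollary 1.2.** *For $q$ and $m$ as in Theorem 1.1, the following are equivalent and decidable.*

1. *$\mathrm{Cert}_{m^4}(q)$ computes $\mathsf{certain}(q)$.*
2. *$\mathrm{Cert}_k(q)$ computes $\mathsf{certain}(q)$ for some $k$.*
3. *$\mathsf{certain}(q)$ is definable in LFP.*
4. *$\mathsf{certain}(q)$ is definable in $L^\omega_{\infty\omega}$.*

The theorem of [FPSS25] is thus strengthened in two ways. Path queries are replaced by all queries with disjoint keys. Moreover, the lower bounds exclude every fixpoint formula over unordered databases, rather than one algorithm. For self-join-free queries only this second point is new.

The upper bounds rest on two combinatorial results that do not mention queries. Lemma 5.4 shows that bounded local consistency suffices when overlapping forbidden sets always conflict. Theorem 6.1 gives a polynomial time algorithm when the forbidden sets form a matroid inside each repair and satisfy a locality condition. Matroid intersection [Edm70] does not apply directly, because no matroid on the whole database is given.

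### 1.2 Related work

The dichotomy is known for self-join-free queries [KW17], path queries [KOW21] and two-atom queries [PSS24]. The last paper also studies $\mathrm{Cert}_k$. It separates hard queries from matching-like ones by means of *forks* and *triangles*, and we use the same distinction for any number of atoms.

The closest work is by Koutris, Ouyang and Wijsen [KOW24]. They consider a class GraphBCQ of queries with distinct one-attribute keys. They prove the dichotomy for its Berge-acyclic members, which include the rooted tree queries, and leave the general case open. Theorem 1.1 covers all constant-free queries of GraphBCQ. Our treatment of trees adapts their rewinding condition, their frugal repairs and their hardness gadget to composite keys.

The reduction of Section 7.1 is that of [KW17], composed with a reduction from satisfiability. The chain of triangles in Section 7.3 comes from [FPSS25]. The hypothesis of Lemma 5.4 is called *extremality* in work on the Lovász local lemma [GJL19]. The proof of that lemma uses the path argument of Gyárfás [Gyá87], in a form close to [KLNS15].

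## 2 Preliminaries

Each relation symbol has a set of key positions. A *database* is a finite set of facts. A *block* is a maximal set of facts with the same symbol and key. A set of facts is *consistent* if it has at most one fact in each block, and it is a *repair* if it has exactly one. Two consistent sets *conflict* if their union is inconsistent. We write $S+f$ and $S-f$ for adding and removing a fact.

A *query* is a finite set of constant-free atoms, with all variables existentially quantified. We also view a query as a database. A *solution* to $q$ in $D$ is a homomorphism $q\to D$.

A query is a *core* if all its endomorphisms are automorphisms. Every query is equivalent to a subquery that is a core. The *components* of a query are those of the graph that joins atoms sharing a variable.

A query has *disjoint keys* if

- every key is nonempty,
- no variable occupies two key positions in the query, and
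- no key variable of an atom occurs in a non-key position of the same atom.

Subqueries inherit this property.

We recall the attacks of [KW17]. Each atom $B$ gives a functional dependency $\mathit{key}(B)\to\mathit{vars}(B)$. Let $A^*$ be the closure of $\mathit{key}(A)$ under the dependencies of all atoms, and let $A^+$ be its closure under those of the atoms other than $A$. The atom $A$ *attacks* $B\ne A$ if there is a sequence of atoms from $A$ to $B$ in which consecutive atoms share a variable outside $A^+$. We call $(A,B)$ a *strong pair* if $A$ and $B$ attack each other and $\mathit{key}(B)\not\subseteq A^*$.

We use the following standard facts about matroids [Oxl11]. An antichain of nonempty sets is the set of circuits of a matroid iff it satisfies *elimination*: for distinct members $C_1,C_2$ and $e\in C_1\cap C_2$, some member is contained in $(C_1\cup C_2)-e$. In a matroid, this member can be chosen to contain any given element of $C_1\setminus C_2$ (*strong elimination*). Adding one element to an independent set creates at most one circuit.

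By *bipartite matching* we mean the problem of deciding whether a bipartite graph has a matching that covers its left side.

## 3 The fixpoint algorithm

On input $D$, the algorithm $\mathrm{Cert}_k(q)$ of [FPSS25] computes the least family $\Delta$ of sets of at most $k$ facts that is closed under two rules.

1. If $S\models q$, then $S\in\Delta$.
2. If there is a block $\beta$ such that $S+f$ has a subset in $\Delta$ for every $f\in\beta$, then $S\in\Delta$.

It accepts iff $\emptyset\in\Delta$. Acceptance implies that $q$ is certain, and is preserved when $k$ grows. Equivalent queries give the same algorithm. It is an inflationary fixpoint of a first-order formula, so it is definable in LFP and in $L^\omega_{\infty\omega}$ [Lib04].

**Theorem 3.1** ([KW17, FPSS25]). *If a self-join-free query $q$ has no strong pair, then $\mathrm{Cert}_{|q|}(q)$ computes $\mathsf{certain}(q)$.*

Indeed, by [KW17] an attack graph with a strong cycle has a strong cycle of length two. By [FPSS25, Sections 4 and 5.3], the algorithm is correct when there is no strong cycle.

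We reason about the algorithm through strategies in the existential pebble game [KV95]. A *$k$-family* of $D$ is a nonempty family $\mathcal F$ of consistent sets of at most $k$ facts with two properties. It is closed under subsets. For every $S\in\mathcal F$ with $|S|<k$ and every block $\beta$, there is $f\in\beta$ with $S+f\in\mathcal F$.

**Lemma 3.2.** *If $\mathrm{Cert}_k(q)$ rejects $D$, then $D$ has a $k$-family in which no member satisfies $q$.*

*Proof.* Take the consistent sets of at most $k$ facts that have no subset in $\Delta$. Let $S$ be one with $|S|<k$, and let $\beta$ be a block. If $S$ meets $\beta$, use the fact of $S$ in $\beta$. Otherwise the required fact exists because the second rule does not apply to $S$. ∎

## 4 Queries with disjoint keys

In this section we define the conditions that determine the type of a query. Unless stated otherwise, $q$ is from now on a connected core with disjoint keys. In particular $A^+=\mathit{key}(A)$ for every atom $A$.

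### 4.1 Kernels and trees

For atoms or facts, there is an *arc* $A\to B$ if an element in a non-key position of $A$ occurs in the key of $B$. Homomorphisms preserve arcs. In $q$, no atom has an arc to itself, and each non-key position gives at most one arc. Let $T_A$ be the set of atoms reachable from $A$, including $A$.

**Lemma 4.1.** *Suppose that $q$ has no strong pair. Then all atoms are reachable from one strongly connected component $K$, and the following hold.*

1. *The atoms outside $K$ form a forest, and only its roots have predecessors in $K$. For $A\notin K$, the tree $T_A$ shares only variables of $\mathit{key}(A)$ with the rest of $q$.*
2. *Starting from any of its atoms, $K$ can be listed so that each later key consists of variables of earlier atoms.*

*Proof.* An atom $A$ attacks every other atom of $T_A$, along a shortest path of arcs. We first show:

$(*)$ If $B\notin T_A$, then $B$ shares only variables of $\mathit{key}(A)$ with $T_A$.

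Suppose that $B$ shares another variable with $T_A$. Then $A$ attacks $B$ along a sequence that uses only variables of $T_A$. No key variable of an atom outside $T_A$ occurs in $T_A$. Hence $B$ attacks $A$ along the reversed sequence. For the same reason $A^*\subseteq\mathit{vars}(T_A)$, so $\mathit{key}(B)\not\subseteq A^*$. Thus $(A,B)$ is a strong pair, a contradiction.

Let $K$ be a strongly connected component with no entering arc, and let $A\in K$. If $T_A\ne q$, then connectedness and $(*)$ give an arc into $A$ from outside $T_A$. This is impossible, so $T_A=q$.

Any other strongly connected component has an entering arc $B\to B'$. If it contained an atom $A\neq B'$, this arc would violate $(*)$. So there is no cycle outside $K$. If two distinct atoms have a common successor, then by $(*)$ each is reachable from the other, so both are in $K$. Together with $(*)$, this proves (1).

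Distinct atoms $A,B\in K$ attack each other, so $\mathit{key}(B)\subseteq A^*$. By (1), the dependencies of atoms outside $K$ add no variable of $K$ to a closure. This proves (2). ∎

If $|K|=1$, we call $q$ a *tree query* and all its atoms *tree atoms*. Otherwise we call $q$ *cyclic*, $K$ its *kernel*, and the other atoms tree atoms. The roots of the forest are then the *children of $K$*. The *height* of a tree atom $A$ is the height of $T_A$.

For a tree atom $A$, we say that $T_A$ *holds at* a fact $f$ in a database $E$ if some homomorphism $T_A\to E$ sends $A$ to $f$. When $E$ is consistent, we also say that it holds at the block of $f$.

A fact $f$ *matches* $A$ if it is an image of $A$. If $B$ is a child of $A$, a block with the symbol of $B$ *fits* $f$ if its key agrees with $f$ on the variables shared by $A$ and $B$. By Lemma 4.1, $T_A$ holds at $f$ iff $f$ matches $A$ and, for each child $B$, the tree $T_B$ holds at a fact in a fitting block. Blocks fitting a homomorphism defined on $K$ are defined in the same way.

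**Lemma 4.2.** *Let $q$ be cyclic. Let $g:K\to K$ be a map on atoms that preserves arcs, together with the non-key positions they come from. Then $g$ is a bijection. In particular, every homomorphism $K\to K$ permutes the atoms and the variables of $K$.*

*Proof.* Some power of $g$ is idempotent and therefore fixes an atom. A position determines the successor, so this power also fixes the successors of every fixed atom. Since $K$ is strongly connected, this power is the identity. ∎

**Lemma 4.3.** *Let $q$ be cyclic and let $A$ be a tree atom. Let $E$ contain $q\setminus T_A$ and a fact $f$ with the symbol and key of $A$. Assume that no other fact of $E$ has a variable of $q\setminus T_A$ in its key. If a solution $h$ in $E$ satisfies $h(K)\subseteq K$, then $T_A$ holds at $f$ in $E$.*

*Proof.* If $A$ is a child of $K$, regard $f$ as that child in $E$. By Lemma 4.2, $h$ permutes the variables of $K$ and also the key variables of $K$. It therefore permutes the variables of $K$ that are key variables of children. Every child has such a variable, so $h$ induces a surjection, hence a permutation, on the children.

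Let $B_0$ be the child with $A\in T_{B_0}$, and let $B_0,B_1,\dots,B_t=B_0$ be its cycle in this permutation. For $0<i<t$, the facts reachable from $B_i$ in $E$ are those of $T_{B_i}$, so $h(T_{B_{i-1}})\subseteq T_{B_i}$. Thus $h^t$ is a homomorphism $T_{B_0}\to E$ that fixes the child $B_0$. Following the path from $B_0$ to $A$, we see that it sends $A$ to $f$. ∎

### 4.2 The conditions

Let $A,A'$ be tree atoms with the same symbol. The *rewinding* $q[A\leftarrow A']$ is obtained by replacing $T_A$ with a copy of $T_{A'}$ whose root has the key of $A$ and whose other variables are fresh [KOW24]. Write $A\preceq A'$ if there is a homomorphism $q\to q[A\leftarrow A']$. If $T_A$ holds at $A'$ in $q$, then $A\preceq A'$, by a homomorphism that is the identity outside $T_A$.

The query $q$ satisfies **TreeCond** if it has no strong pair and:

- **(T1)** any two tree atoms with the same symbol are $\preceq$-comparable;
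- **(T2)** if a tree atom $A$ and a kernel atom $Z$ have the same symbol, then $T_A$ holds at $Z$ in $q$.

**Lemma 4.4.** *If $q$ is cyclic, then $A\preceq A'$ iff $T_A$ holds at $A'$ in $q$. If $q$ satisfies TreeCond, then $\preceq$ is a total preorder on the tree atoms of each symbol.*

*Proof.* In the cyclic case, all cycles of a rewinding lie in $K$. Lemma 4.3 therefore gives the equivalence, and transitivity follows.

Let $q$ be a tree query. Suppose that the height of $A'$ is at most that of $A$. Then $q[A\leftarrow A']$ is no higher than $q$, so any homomorphism from $q$ to it fixes the root. It then fixes the path down to $A$. In this case $A\preceq A'$ iff $T_A$ holds at $A'$, which forces equal heights.

By (T1), it follows that $A\preceq A'$ iff $A$ has smaller height than $A'$, or the heights are equal and $T_A$ holds at $A'$. This relation is transitive. ∎

Let $q$ be cyclic and let $E$ be a consistent database. A *trace* of $E$ is a set $h(K)$, where $h$ is a solution to the whole query $q$ in $E$. A *circuit* of $E$ is a minimal trace.

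- The query satisfies **DisjCond** if distinct circuits are disjoint in every consistent database.
- It satisfies **MatCond** if the circuits of every consistent database satisfy elimination.

Tree queries satisfy both conditions by convention, and DisjCond implies MatCond.

Both conditions are decidable. A violation by circuits $h_1(K)$ and $h_2(K)$ remains a violation in the database $h_1(q)\cup h_2(q)$, which has at most $2|q|$ facts.

The query $q$ has *type I* if it satisfies TreeCond and DisjCond. It has *type II* if it satisfies TreeCond and MatCond but not DisjCond. Otherwise it has *type III*.

**Example 4.5.** The following three queries satisfy TreeCond.

The query $R(\underline x\,yu)\wedge R(\underline y\,xv)\wedge S(\underline{uv}\,w)$ has type I. In a consistent database, each fact of a trace determines the other.

The query $R(\underline{x_0}\,x_1x_2x_3)\wedge R(\underline{x_1}\,x_2x_3x_0)\wedge R(\underline{x_2}\,x_3x_0x_1)$ has type II, as does $q_4$. A trace consists of three consecutive cyclic shifts of a fact. If a fact has four distinct shifts, any three of them that are present form a circuit. If it has fewer, the only possible circuit consists of all of them.

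The query $R(\underline x\,y)\wedge R(\underline y\,z)\wedge S(\underline z\,x)$ has type III. The database $\{R(\underline a\,b),R(\underline b\,c),S(\underline c\,a),R(\underline c\,d),S(\underline d\,b)\}$ has exactly two circuits, and they share a fact. △

### 4.3 The classification

We say that a query *has sunflowers* if for every $n\ge2$ there are a database $P_n$ and a set $X_n$ of its elements with the following property. Let $D(n,t)$ be the union of $t$ copies of $P_n$ that share the elements of $X_n$ and no others. Then the query is certain for $D(n,n-1)$ and not for $D(n,n)$.

**Lemma 4.6.** *If a query $q$ has sunflowers, then $\mathsf{certain}(q)$ is not definable in $L^\omega_{\infty\omega}$.*

*Proof.* For $k<n$, Duplicator wins the $k$-pebble game on $D(n,n-1)$ and $D(n,n)$. She plays the identity on $X_n$ and maintains a bijection between the copies that carry a pebble outside $X_n$. An unused copy is available whenever she needs one. So no sentence with $k$ variables separates the two databases [Lib04]. ∎

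**Theorem 4.7.** *Let $q$ be a connected core with disjoint keys, and let $m\ge\max(3,|q|)$.*

1. *If $q$ has type I and is certain for $D$, then every $(m^4-m)$-family of $D$ has a member satisfying $q$.*
2. *If $q$ has type II, then $\mathsf{certain}(q)$ is in PTIME.*
3. *If $q$ has type II, then it has sunflowers, and bipartite matching reduces in logarithmic space to the complement of $\mathsf{certain}(q)$.*
4. *If $q$ has type III, then it has sunflowers and $\mathsf{certain}(q)$ is coNP-hard.*

Item (1) is proved in Section 5, item (2) in Section 6, and items (3) and (4) in Section 7. We first derive the main theorem from them.

*Proof of Theorem 1.1.* Give a self-join-free query type III if it has a strong pair, and type I otherwise. The claims then follow from Theorem 3.1, Proposition 7.1 below and Lemma 4.6.

For any other query with disjoint keys, pass to its core $q$, with components $q^1,\dots,q^s$. Give it the largest type of a component. The query $q$ is certain iff every $q^i$ is.

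Suppose that all components have type I, that $q$ is certain for $D$, and that $\mathcal F$ is an $m^4$-family of $D$. For $S\in\mathcal F$ with $|S|\le m$, the sets $S'$ with $|S'|\le m^4-m$ and $S\cup S'\in\mathcal F$ form an $(m^4-m)$-family. By (1), we can therefore extend $S$ inside $\mathcal F$ by an image of any $q^i$. Doing this for each $i$ in turn gives a member satisfying $q$. By Lemma 3.2, $\mathrm{Cert}_{m^4}(q)$ accepts $D$. Together with (2), this also gives membership in PTIME for type II.

For the lower bounds, note that $q^i$ has no homomorphism to $q\setminus q^i$, because $q$ is a core. Adding a disjoint copy of the consistent database $q\setminus q^i$ thus reduces $\mathsf{certain}(q^i)$ to $\mathsf{certain}(q)$. Sunflowers are preserved by putting the new elements in $X_n$. We conclude by (3), (4) and Lemma 4.6. ∎

## 5 Queries solved by the fixpoint algorithm

Assume TreeCond and fix a database $D$. We first deal with the tree atoms, following the fixpoint computation of [KOW24].

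Define sets $\Phi_i$ of pairs $(A,\beta)$, where $A$ is a tree atom and $\beta$ is a block with the same symbol. Let $\Phi_0=\emptyset$. Put $(A,\beta)$ in $\Phi_{i+1}$ if every $f\in\beta$ satisfies the following condition:

$(\dagger)$ $f$ matches some $A'\succeq A$ such that, for each child $B$ of $A'$, some block $\gamma$ fitting $f$ has $(B,\gamma)\in\Phi_i$.

A pair is *forced* if it lies in some $\Phi_i$, and its *rank* is the least such $i$. If $(A,\beta)$ is forced and $A''\preceq A$, then $(A'',\beta)$ is forced, with no larger rank.

Let $L(f)$ be the set of atoms $A$ for which $f$ satisfies $(\dagger)$ for some $i$. These sets are downward closed. By Lemma 4.4, they are nested within each block. A fact $f$ is *frugal* if $L(f)$ is least in its block, and a repair is frugal if all its facts are.

**Lemma 5.1.** *If $T_A$ holds at a block $\beta$ in a frugal repair, then $(A,\beta)$ is forced.*

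*Proof.* Let $f$ be the fact of the repair in $\beta$. By induction on the height of $A$, we have $A\in L(f)$. Since $f$ is frugal, $A\in L(f')$ for all $f'\in\beta$. ∎

### 5.1 The case of tree queries

For tree queries, the parameter $k=|q|$ used in [FPSS25] is still enough.

**Proposition 5.2.** *Let $q$ be a tree query satisfying TreeCond. If $q$ is certain for $D$, then every $|q|$-family of $D$ has a member satisfying $q$.*

*Proof.* Suppose that $\mathcal F$ is a counterexample. Let $U$ be a set of atoms closed under taking parents. Its *frontier* consists of the atoms outside $U$ that are the root or have their parent in $U$. A *sketch* is such a set $U$ together with a valuation $g$ of the variables of $U$ and of the frontier keys, such that

- $g(U)\in\mathcal F$, and
- each frontier atom forms a forced pair with the block given by $g$.

A frugal repair satisfies $q$, so Lemma 5.1 gives a sketch with $U=\emptyset$. No sketch has $U=q$.

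For a sketch, let $\rho$ be the largest rank on its frontier. Let $\delta$ be the largest depth of a frontier atom of rank $\rho$, and let $\nu$ be the number of frontier atoms of rank $\rho$. Choose a sketch with $(\rho,\delta,\nu)$ lexicographically least, and a frontier atom $A$ of rank $\rho$.

Extend $g(U)$ inside $\mathcal F$ by a fact $f$ in the block of $A$. Let $A'$ be given by $(\dagger)$ with $i=\rho-1$, and let $q'=q[A\leftarrow A']$. In $q'$, let $U'$ consist of $U$ and the new copy of $A'$. Extend $g$ to a valuation $g'$ using $f$ and the blocks given by $(\dagger)$. The frontier of $U'$ consists of the old frontier without $A$, and of copies of the children of $A'$. The latter have rank below $\rho$.

Take a homomorphism $h:q\to q'$. If $T_A$ holds at $A'$, choose $h$ to be the identity outside $T_A$. Otherwise $h$ cannot fix the root. In both cases the image of the root lies in $U'$, since the subtrees at the frontier of $U'$ are lower than $q$.

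We claim that $h^{-1}(U')$, with the valuation $g'\circ h$, is a sketch. Its image is a subset of $g(U)+f$. Each of its frontier atoms $B$ is sent to a frontier atom of $U'$, which is a copy of some atom $B'$ of $q$. Then $T_B$ holds at $B'$, so $B\preceq B'$. Hence the pair of $B$ is forced, with rank at most that of its image.

If $h$ is the identity outside $T_A$, we have removed a frontier atom of rank $\rho$ and created none. Otherwise, each new frontier atom of rank $\rho$ has smaller depth than its image, and this image is an old frontier atom of rank $\rho$. In both cases $(\rho,\delta,\nu)$ decreases, a contradiction. ∎

### 5.2 The case of cyclic queries

Let $q$ be cyclic. By Lemma 4.4, $A\preceq A'$ now gives a homomorphism $T_A\to T_{A'}$ that sends $A$ to $A'$ and children to children. We may therefore take $A'=A$ in $(\dagger)$. Induction on height gives two consequences for a forced pair $(A,\beta)$.

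- The tree $T_A$ holds at $\beta$ in every repair.
- In a $k$-family, every member of size at most $k-|T_A|$ can be extended, by at most $|T_A|$ facts, to a member in which $T_A$ holds at $\beta$.

Call a block *full* if it forms a forced pair with every tree atom of its symbol. All facts of a full block are frugal. Let $D^\circ$ be the union of the full blocks.

A homomorphism $h:K\to D^\circ$ is *supported* if $h(K)$ is consistent and each child of $K$ forms a forced pair with some block fitting $h$. Let $\mathcal C_D$ consist of the minimal sets $h(K)$ with $h$ supported. Both $D^\circ$ and $\mathcal C_D$ are computable in polynomial time.

**Lemma 5.3.** *For each repair $s$ of $D^\circ$, the members of $\mathcal C_D$ contained in $s$ are the circuits of a consistent database. Moreover, $q$ is certain for $D$ iff every repair of $D^\circ$ contains a member of $\mathcal C_D$.*

*Proof.* If $h$ is supported, then $h(K)$ is a trace of every repair of $D$ that contains it.

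Extend $s$ to a frugal repair $r$ of $D$, and let $h$ be a solution in $r$. By (T2), at each fact of $h(K)$ every tree $T_A$ with the same root symbol holds. By Lemma 5.1, $h(K)\subseteq D^\circ$ and the restriction of $h$ to $K$ is supported. Hence the circuits of $r$ are exactly the members of $\mathcal C_D$ contained in $s$. Both statements follow. ∎

The main step is the next lemma.

**Lemma 5.4.** *Let $m\geq3$ and $k_0=(m-1)m^3+m$. Let $\mathcal C$ be a family of nonempty consistent subsets of a database, each of size at most $m$. Assume that any two distinct members that meet a common block conflict. If every repair contains a member of $\mathcal C$, then so does every $k_0$-family.*

*Proof of Theorem 4.7(1).* Proposition 5.2 covers tree queries, so let $q$ be cyclic. Two members of $\mathcal C_D$ that meet a common block without conflicting share a fact and lie in a common repair. By DisjCond and Lemma 5.3, they are equal. So Lemma 5.4 applies to $D^\circ$ and $\mathcal C_D$.

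Restrict the given family to subsets of $D^\circ$ of size at most $k_0$. By Lemma 5.4, it contains $h(K)$ for some supported $h$. Adding at most $m$ facts for the trees gives a member satisfying $q$. There is room for them, since $k_0+m\le m^4-m$. ∎

*Proof of Lemma 5.4.* We may assume that $\mathcal C$ is minimal such that every repair contains a member. Call two distinct members *adjacent* if they meet a common block.

*Claim. This graph has no induced cycle of length greater than $m$.*

Let $C_0,\dots,C_{n-1}$ be such a cycle, with indices modulo $n$. Since $n\ge4$, a block meets at most two of these sets, and they are then consecutive. Form a consistent set $\tau$ from their union by keeping the fact of $C_{i+1}$ in each block shared by $C_i$ and $C_{i+1}$. Every $C_i$ conflicts with $\tau$.

Suppose that $C\in\mathcal C$ meets a block of $C_i$ and does not conflict with $\tau$. Then $C\neq C_i$, so $C$ conflicts with $C_i$. This can happen only in a block shared by $C_i$ and $C_{i+1}$. Repeating the argument around the cycle gives $n>m$ distinct blocks met by $C$, which is impossible.

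So every member that meets a block of $\tau$ conflicts with $\tau$. By minimality, some repair contains none of the remaining members. Overwriting it with $\tau$ gives a repair that contains no member. This proves the claim.

Now let $\mathcal F$ be a $k_0$-family with no member of $\mathcal C$. We maintain three objects:

- a set of *inspected* members of $\mathcal C$;
- a consistent set $\alpha$, with one fact in each block met by an inspected member;
- a minimal $X\subseteq\mathcal C$ such that every repair containing $\alpha$ contains a member of $X$.

We require that $\alpha_X:=\alpha\cap\bigcup X$ belongs to $\mathcal F$. Initially $\alpha=\emptyset$ and $X=\mathcal C$. The set $X$ is nonempty. By minimality, it is connected and none of its members conflicts with $\alpha$.

If $|\alpha_X|\le k_0-m$, we can *inspect* any $C\in X$ as follows. Extend $\alpha_X$ inside $\mathcal F$ to the blocks of $C$, add the new facts to $\alpha$, and shrink $X$ to be minimal again. Since $C\notin\mathcal F$, the set $C$ now conflicts with $\alpha$ and leaves $X$. We obtain a contradiction by showing that inspections can continue forever.

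We first bound degrees. When $C$ is inspected, it conflicts with each earlier inspected neighbour $C'$. In a block of conflict, $\alpha$ agrees with $C$ and differs from $C'$. That block therefore received its fact during the inspection of $C'$. Different neighbours $C'$ give different blocks, so there are at most $m$ of them. Hence a block meets at most $m+1$ inspected members, and each inspected member has at most $m^2$ inspected neighbours.

Call an inspected member *live* if it is adjacent to a member of $X$. A member that ceases to be live never becomes live again. The set $\alpha_X$ lies in the blocks of live members. So inspections are possible as long as at most $(m-1)m^2$ members are live. After the first inspection some member is always live, since otherwise $X$ would avoid the blocks of $\alpha$ and contradict the minimality of $\mathcal C$.

To *seal* an inspected member, inspect its neighbours in $X$ until none is left. Begin by inspecting and sealing any member $P_1$. This involves at most $m^2+1$ members. We then proceed in rounds. Between rounds we have an induced path $P_1,\dots,P_l$ of inspected members that are not live, such that every live member has a neighbour on the path.

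In a round, first cut the path to its shortest prefix with this property. Then some live member $Q$ has $P_l$ as its only neighbour on the path.

Let $Q'$ be live, and suppose that its last neighbour on the path is $P_i$ with $i<l$. Take a shortest path from $Q$ to $Q'$ with interior in $X$. Together with $P_i,\dots,P_l$, it forms an induced cycle of length at least $l-i+3$. By the claim, $l-i\le m-3$. So every live member is adjacent to one of the last $m-2$ vertices of the path, and at most $(m-2)m^2$ members are live.

Now append $Q$ to the path and seal it. This takes at least one and at most $m^2$ inspections, so they are all possible. The property of the path is restored, and the next round can begin. ∎

## 6 Tractable queries beyond the fixpoint algorithm

Let $D$ be a database, and let $\mathcal C$ be an antichain of nonempty consistent subsets of $D$, called *circuits*. A consistent set is *free* if it contains no circuit.

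**Theorem 6.1.** *Fix $d$. Given $D$ and $\mathcal C$, one can decide in polynomial time whether $D$ has a free repair, provided that the following hold.*

- **(E)** *The circuits contained in any consistent set satisfy elimination.*
- **(L)** *For every free set $r$ and every $f\in r$, there is $\alpha\subseteq r$ with $|\alpha|\le d$ that conflicts with every circuit containing $f$ and lying in the blocks met by $r$.*

*Proof of Theorem 4.7(2).* Apply Theorem 6.1 to $D^\circ$ and $\mathcal C_D$. By Lemma 5.3, this decides certainty, and MatCond gives (E).

For (L), consider each $A\in K$ matched by $f$, and list $K$ from $A$ as in Lemma 4.1(2). Starting from $f$, collect for each atom the fact of $r$ in the block determined by the earlier facts. Stop if there is no such fact, or after collecting a fact that is incompatible with the valuation built so far. Let $\alpha$ consist of all the facts collected, so that $|\alpha|\le|q|^2$.

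Let $h(K)$ be a circuit in the blocks met by $r$, with $h(A)=f$. If it did not conflict with $\alpha$, induction along the list would give $h(K)\subseteq\alpha\subseteq r$. This is impossible, since $r$ is free. ∎

We turn to the proof of Theorem 6.1. Call a database $T\subseteq D$ *blocked* if it has no free repair. A *state* of $T$ is a free subset of $T$ that misses exactly one block of $T$, called its *hole*. A *hole of $T$* is the hole of some state.

Let $T$ be blocked, let $J$ be a state, and let $f\in T$ lie in its hole. Then $J+f$ contains a unique circuit. A *move* inserts $f$ and removes a fact of this circuit. The result is a state, and moves are reversible.

Given another state $J'$, we can *steer* $J$ towards $J'$. As long as the holes differ, insert the fact of $J'$ in the hole and remove a fact not in $J'$. Each move increases $|J\cap J'|$, so the holes coincide after at most $|T|$ moves.

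**Lemma 6.2.** *Given a blocked $T$ and one state, one can compute in polynomial time all holes of $T$, with a state for each.*

*Proof.* We maintain a set $H$ of blocks and a repair $O$ of the other blocks of $T$. For each $\beta\in H$ we keep a state $J_\beta\supseteq O$ with hole $\beta$. Initially $O$ is the given state and $H$ contains only its hole.

Call a circuit $C\subseteq T$ *outgoing* if it meets $O$ and $C\setminus O$ lies in the blocks of $H$. If there is no outgoing circuit, then no move from a state containing $O$ removes a fact of $O$. Steering then shows that $H$ contains all holes.

Otherwise we find a move, from a state containing $O$, whose circuit meets $O$. Removing a fact of $O$ in that move lets us enlarge $H$.

To find such a move, we maintain a state $J\supseteq O$ and an outgoing circuit $C$, and repeat the following step. We stop as soon as an insertion creates a circuit meeting $O$, so assume below that this does not happen.

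1. Suppose that $C$ has a fact in the hole of $J$. Insert it. The circuit created differs from $C$, so we can remove a fact outside $C$. This decreases $|C\setminus J|$.

2. Otherwise fix $s\in C\setminus J$, keeping the previous choice when possible. Its block $\beta$ is in $H$. Insert the fact $f$ of $J_\beta$ in the hole of $J$, and let $C_1$ be the circuit created.

   (a) If $C_1$ conflicts with $C$, remove the fact of $C_1$ in a block of conflict. The set $C\setminus J$ is unchanged, and case 1 applies next.

   (b) If not, remove some $g\in C_1\setminus J_\beta$. If $g\in C$, use strong elimination to replace $C$ by a circuit inside $(C\cup C_1)-g$ that contains a fact of $C\cap O$. The new circuit is outgoing. Since $C_1-g$ lies in the new state, $C\setminus J$ gains no element.

Case 2(b) increases $|J\cap J_\beta|$. So $|C\setminus J|$ decreases within $|T|+2$ steps. It cannot reach zero, because $J$ is free. Hence we stop after polynomially many steps. ∎

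Call a blocked $T$ *tight* if each of its blocks with at least two facts is a hole of $T$.

**Lemma 6.3.** *If $T$ is tight, then any two states are connected by moves.*

*Proof.* By steering, we may assume that the states $J\ne J'$ have the same hole. We use induction on the size of the set $\Lambda$ of blocks in which they differ.

Steer $J$ towards a state whose hole is in $\Lambda$. Consider the first move whose circuit meets a block of $\Lambda$. The earlier moves can also be made from $J'$, so assume that they have been made in both states. Let $f$ be the fact inserted next. The circuit of $J'+f$ also meets a block of $\Lambda$, since otherwise it would be the unique circuit of $J+f$.

In each state, insert $f$ and remove a fact in a block of $\Lambda$. The resulting states agree outside $\Lambda$ and have their holes in $\Lambda$. Steering one towards the other preserves these properties and makes the holes equal. The states now differ in fewer blocks. ∎

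**Lemma 6.4.** *Let $T$ be tight, with a given state, and let $U$ be a set of at most $d+1$ blocks. One can compute in polynomial time all restrictions to $U$ of states with hole in $U$, with a state for each restriction.*

*Proof.* Lemma 6.2 gives a first such state, if one exists. For each stored state $J$ and each $f\in T$ in its hole, let $P$ be the restriction of $J+f$ to $U$. Let $T_P$ be obtained from $T$ by keeping only the facts of $P$ in the blocks of $U$.

The database $T_P$ is blocked and has the state $J$. Applying Lemma 6.2 to it gives a state with restriction $P-g$, for each $g\in P$ for which one exists. Store one state for each new restriction, and repeat until nothing changes. There are polynomially many restrictions.

By Lemma 6.3, every state is reached from the first one by moves. Consider two successive states in such a sequence that have their holes in $U$. Their restrictions have the form $P-f$ and $P-g$. So all restrictions are found. ∎

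*Proof of Theorem 6.1.* We add the blocks of $D$ one at a time. Let $I$ be a free repair of the blocks treated so far, and let $D'$ consist of these blocks and one more. Let $T$ consist of $I$ and one fact of the new block. If $T$ is free, we move on to the next block. Otherwise $T$ is tight, with state $I$. We enlarge it by repeating the following step.

Compute the holes of $T$. Suppose first that $T$ contains all facts of $D'$ in these blocks. Then $D'$ has no free repair $r$. Indeed, from any state we could insert the fact of $r$ in the hole and remove a fact not in $r$, and this would increase the intersection with $r$ forever. So $D$ has no free repair either.

Otherwise take $f\in D'\setminus T$ in a hole $\beta$. Apply Lemma 6.4 to every set $U$ of at most $d+1$ blocks that contains $\beta$. For each stored state $J$ with hole $\beta$, test whether $J+f$ is free. If a test succeeds, we have a free repair of $D'$.

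Suppose that $T+f$ has a free repair $r$. Then $f\in r$, and $r-f$ is a state of $T$. Take $\alpha$ from (L), and let $U$ consist of $\beta$ and the blocks of $\alpha$. Some stored state $J$ agrees with $r-f$ on $U$. A circuit in $J+f$ would contain $f$, and hence would conflict with $\alpha\subseteq J+f$. This is impossible, so the test on $J$ succeeds.

Therefore, if all tests fail, $T+f$ is blocked. It is also tight, since the states of $T$ remain states. We replace $T$ by $T+f$ and repeat. This happens at most $|D|$ times for each new block. ∎

## 7 Lower bounds

We now prove items (3) and (4) of Theorem 4.7. Section 7.1 treats strong pairs, Section 7.2 treats failures of (T1) and (T2), and Section 7.3 treats failures of MatCond and DisjCond.

The coNP-hardness proofs start from a CNF formula $\varphi$ with nonempty clauses, in which each variable occurs with both signs and at most once per clause. They construct a database for which $q$ is certain iff $\varphi$ is unsatisfiable. In all constructions, copies use fresh elements except for the identifications stated.

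The same reductions give sunflowers. Apply them to the pigeonhole formula with $n$ pigeons and $t$ holes. Its clauses are $\bigvee_{j\le t}p_{ij}$ for $i\le n$, and $\neg p_{ij}\vee\neg p_{i'j}$ for $i<i'\le n$ and $j\le t$. It is satisfiable iff $t\ge n$.

In each construction, the resulting database is a union of one part for each $j$. Up to renaming, this part depends only on $n$. Different parts share only elements that depend on a pigeon clause alone, or on nothing. So the database has the form $D(n,t)$.

### 7.1 The case of strong pairs

**Proposition 7.1.** *Let $q$ be self-join-free, or a core with disjoint keys. If $q$ has a strong pair $(A,B)$, then $\mathsf{certain}(q)$ is coNP-hard and $q$ has sunflowers.*

*Proof.* Consider the triples $(c,p,z)$ where $z$ is a pair of clauses in which the variable $p$ has opposite signs, and $c\in z$. For each triple take a copy of $q$ in which each variable $x$ is tagged

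- with $c$ iff $x\notin B^+$,
- with $p$ iff $x\notin A^+$,
- with $z$ iff $x\notin A^*$.

Elements with the same variable and the same tags are equal. Copies of different atoms lie in different blocks. For an atom other than $A$ and $B$, each tag that occurs in it occurs in its key, so its blocks are singletons.

Because $(A,B)$ is a strong pair, $A$ has one block for each clause $c$, with one fact for each variable $p$ of $c$. Likewise, $B$ has one block for each $(p,z)$, with one fact for each $c\in z$.

A repair thus selects a literal in each clause. If $\varphi$ is unsatisfiable, then the two clauses of some $z$ select opposite literals of some $p$. Either choice in the block $(p,z)$ completes a copy of $q$.

If $\varphi$ is satisfiable, select a true literal in each clause. In the block $(p,z)$, select the clause in which the literal of $p$ is false. Suppose that this repair has a solution $h$. Erasing the tags turns $h$ into an automorphism of the core $q$. After composing with its inverse, we may assume that $h$ sends each atom to a copy of itself.

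Along the attack from $A$ to $B$, the tag $p$ is the same throughout. Along the attack from $B$ to $A$, the tag $c$ is the same throughout. So one literal is both true and false, a contradiction. ∎

### 7.2 The case of queries falsifying (T1) or (T2)

From now on $q$ has no strong pair.

**Proposition 7.2.** *If (T1) fails, then $\mathsf{certain}(q)$ is coNP-hard and $q$ has sunflowers.*

*Proof.* Let $A,A'$ be incomparable. Let $Y$ be a kernel atom, or the root if $q$ is a tree query. The root is $\succeq$ every atom with its symbol, so in both cases $Y\notin T_A\cup T_{A'}$.

For each variable $p$, take copies of $T_A$ and $T_{A'}$ whose roots have the same key $\bar a_p$. For each positive occurrence of $p$ in a clause $c$, take a copy of $q\setminus T_A$ in which the key of $A$ is $\bar a_p$ and the key of $Y$ is $\bar a_c$. For a negative occurrence, do the same with $A'$.

A repair selects an occurrence in each clause, through its copy of $Y$. It also gives an assignment, in which $p$ is true iff the root of $T_{A'}$ is kept at $\bar a_p$. A selected false occurrence completes a copy of $q$. So $q$ is certain if $\varphi$ is unsatisfiable.

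Conversely, consider the repair given by a satisfying assignment and a selection of true occurrences.

If $q$ is a tree query, the image of a solution is reachable from one fact. The facts reachable from one fact form a copy of a subquery of $q[A\leftarrow A']$, of a subquery of $q[A'\leftarrow A]$, or of a proper subquery of $q$. None of these satisfies $q$.

If $q$ is cyclic, every cycle of arcs in the repair lies in one copy of $K$. By Lemma 4.2, a solution sends $K$ onto such a copy, which must belong to a selected occurrence. The facts reachable from it form a copy of one of the two rewindings. So there is no solution. ∎

**Proposition 7.3.** *If (T2) fails, then $\mathsf{certain}(q)$ is coNP-hard and $q$ has sunflowers.*

*Proof.* Choose $A$ and $Z$ violating (T2), with $A$ of least height. Let $Y\ne Z$ be a kernel atom.

For each literal $\ell$ take a copy $W_\ell$ of $q$, and identify the keys of $Y$ in $W_\ell$ and $W_{\neg\ell}$. Let $\bar b_\ell$ be the key of $Z$ in $W_\ell$, and add a copy of $T_A$ whose root has key $\bar b_\ell$. For each occurrence of $\ell$ in a clause $c$, add a copy of $q\setminus T_A$ in which the key of $A$ is $\bar b_\ell$ and the key of $Y$ is $\bar a_c$.

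Suppose that a repair falsifies $q$. Call $\ell$ false if the repair keeps the copy of $Y$ in $W_\ell$. For such a literal the repair must drop the copy of $Z$ in $W_\ell$, so it keeps the copy of $T_A$ at $\bar b_\ell$. Hence no clause selects a false literal, and $\varphi$ is satisfiable.

Conversely, take a satisfying assignment and select a true occurrence in each clause. For each true $\ell$, keep $Z$ in $W_\ell$, keep $Y$ in $W_{\neg\ell}$, and keep the root of $T_A$ at $\bar b_{\neg\ell}$. Call this repair $r$.

Every cycle of arcs in $r$ lies in one copy of $K$, and the only complete copies are those of selected occurrences. If $r$ has a solution, then Lemmas 4.2 and 4.3 show that $T_A$ holds in $r$ at the copy of $Z$ in $W_\ell$, for some true $\ell$.

We show the following by induction on the height of $B\in T_A-A$. If $T_B$ holds in $r$ at the block of the copy of an atom $B'$ in $W_\ell$ or $W_{\neg\ell}$, then $T_B$ holds at $B'$ in $q$. If $B'=Z$, this follows from the minimality of $A$. Otherwise the fact of $r$ in that block is a copy of $B'$ in one of these two copies of $q$. The blocks fitting it are blocks of its successors in that copy, so the induction hypothesis applies to the children of $B$.

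Applying this to the children of $A$ shows that $T_A$ holds at $Z$ in $q$, a contradiction. ∎

### 7.3 The case of queries falsifying DisjCond

Let $q$ be cyclic and satisfy TreeCond. A *kernel fact* of a consistent database is a fact that lies in a trace. The next lemma lets us treat arbitrary groups of kernel facts as if they were blocks. A *transversal* of a family of disjoint groups picks one fact from each group.

**Lemma 7.4.** *Let $E$ be a consistent database, and let $\mathcal G$ be a family of disjoint nonempty groups of kernel facts. One can construct in logarithmic space a database $D$ such that $q$ is not certain for $D$ iff some transversal of $\mathcal G$ contains no trace of $E$.*

*The construction attaches to each kernel fact a structure that depends only on its symbol and on whether it lies in a group. Outside $E$, these structures share only one tuple of elements for each group.*

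We first show how the lemma completes the proof of Theorem 4.7. Since $q$ is connected, each trace of a disjoint union lies in one of its parts. Call a set *trace-free* if it contains no trace.

**Proposition 7.5.** *If MatCond fails, then $\mathsf{certain}(q)$ is coNP-hard and $q$ has sunflowers.*

*Proof.* In some consistent database $E_0$, the trace-free sets of kernel facts do not form a matroid. So there are trace-free sets $I_1,I_2$ with $|I_1|<|I_2|$ such that $I_1+u$ contains a trace for every $u\in I_2\setminus I_1$. Choose them with $|I_1\setminus I_2|$ least.

Take $e\in I_1\setminus I_2$ and let $I=I_1-e$. Using minimality twice gives distinct $u,v\in I_2\setminus I_1$ such that $I+u+v$ is trace-free. We have obtained a *fork*: for $X\subseteq\{e,u,v\}$, the set $I\cup X$ is trace-free iff $X\subseteq\{e\}$ or $X\subseteq\{u,v\}$.

Take a disjoint copy of $E_0$ for each occurrence of each literal $\ell$ in $\varphi$. Write $e^\ell_i,u^\ell_i,v^\ell_i$ for the three facts in the copy of the $i$-th occurrence. Form the following groups:

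- a singleton for each copy of a fact of $I$;
- $\{e_1^p,e_1^{\neg p}\}$ for each variable $p$;
- $\{v_i^\ell,e_{i+1}^\ell\}$ for consecutive occurrences of $\ell$;
- for each clause, the facts $u^\ell_i$ of its occurrences.

Given a trace-free transversal, call $\ell$ false if $e_1^\ell$ is picked. Then every $e^\ell_i$ is picked, so no $u_i^\ell$ is. Each clause therefore has a true literal.

Conversely, take a satisfying assignment. Pick the facts $e^\ell_i$ of false literals, the grouped facts $v^\ell_i$ of true literals, and one true occurrence in each clause. Together with the singletons, this is a trace-free transversal.

Lemma 7.4 completes the reduction. For the pigeonhole formula, order the occurrences in the same way for every $j$. ∎

Propositions 7.1, 7.2, 7.3 and 7.5 prove Theorem 4.7(4).

*Proof of Theorem 4.7(3).* Let $E_0$ be a consistent database with distinct intersecting circuits $C_1,C_2$. Choose them so that $V=C_1\cup C_2$ is minimal. Take $e\in C_1\cap C_2$, $u\in C_1\setminus C_2$ and $v\in C_2\setminus C_1$, and let $I=V\setminus\{e,u,v\}$.

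Any third circuit $C\subseteq V$ meets both $C_1$ and $C_2$. By minimality, $C\cup C_1=C\cup C_2=V$, so $C$ contains $u$ and $v$. By MatCond, $V-e$ contains a circuit. We have obtained a *triangle*: for $X\subseteq\{e,u,v\}$, the set $I\cup X$ is trace-free iff $|X|\le1$.

Consider a bipartite graph with no isolated left vertex. Take a disjoint copy of $E_0$ for each edge $\varepsilon$, with facts $e_\varepsilon,u_\varepsilon,v_\varepsilon$. Form the following groups:

- a singleton for each copy of a fact of $I$;
- for each left vertex, the facts $e_\varepsilon$ of its edges;
- for each right vertex with edges $\varepsilon_1,\dots,\varepsilon_s$, the groups $\{v_{\varepsilon_i},u_{\varepsilon_{i+1}}\}$ for $i<s$.

In a trace-free transversal, the $s-1$ groups of a right vertex use $s-1$ different triangles. So at most one fact $e_{\varepsilon_i}$ is picked there, and the picked edges form a matching that covers the left side.

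Conversely, take such a matching and pick the facts $e_\varepsilon$ of its edges. At a right vertex matched by $\varepsilon_j$, pick $v_{\varepsilon_i}$ for $i<j$ and $u_{\varepsilon_i}$ for $i>j$. At an unmatched right vertex, do the same with $j=1$. This gives a trace-free transversal.

Lemma 7.4 completes the reduction. The complete bipartite graphs with $n$ left and $t$ right vertices give sunflowers, when the edges at each right vertex are ordered by their left ends. ∎

It remains to prove Lemma 7.4. The difficulty is to add facts to the blocks of $E$ without creating solutions that mix old and new facts.

*Proof of Lemma 7.4.* We may assume that the groups cover all kernel facts. Indeed, fix distinct $Y,Z\in K$. For each uncovered fact $e$, add two fresh copies of $q$, with groups $\{Y',Y''\}$ and $\{Z',Z'',e\}$, and singletons for their other kernel facts. By Lemma 4.2, the only trace of a copy of $q$ is its kernel. So picking $Y'$ and $Z''$ adds no trace.

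*Construction.* The *profile* of $A\in K$ is the set of triples $(i,S,j)$ such that the variable at non-key position $i$ of $A$ is at key position $j$ of a kernel atom with symbol $S$. For each symbol $R$ of $K$, fix a sequence $Z_0,\dots,Z_N$ of kernel atoms such that

- $Z_0$ has an inclusion-minimal profile among the kernel atoms with symbol $R$;
- there is an arc $Z_0\to Z_1$;
- consecutive atoms are distinct, $Z_N=Y$, and $N>|K|$.

Such a sequence exists because $|K|\ge2$.

For each kernel fact $e$ with symbol $R$, add a *chain* of copies $W_1,\dots,W_N$ of $q$. In $W_i$, call the copy of $Z_{i-1}$ the *near* fact and the copy of $Z_i$ the *far* fact. Make the following identifications.

- The near key of $W_1$ is the key of $e$.
- The far key of $W_i$ is the near key of $W_{i+1}$.
- The far key of $W_N$ is a tuple shared by all chains of the group of $e$.

The first identification may merge variables of the near key of $W_1$. The other keys of $W_1$ are unaffected, because keys are disjoint.

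Call $E$ and all these copies *pieces*. The pieces are consistent and have no fact in common. All blocks not mentioned in the identifications are singletons.

*From a repair to a transversal.* Let $r$ be any repair of $D$. We claim that if $T_A$ holds at a block $\beta$ in some piece, then it holds at $\beta$ in $r$.

Let $f$ be the fact of $r$ in $\beta$. Then $T_A$ holds at $f$ in the piece of $f$. Indeed, either this is the given piece, or $f$ is a kernel fact of its piece and (T2) applies. Induction on height, applied to the children of $A$, proves the claim.

Now suppose that $r$ falsifies $q$. In each group, pick the fact $e$ whose chain has its last far fact in $r$. No copy $W_i$ has both its near and its far fact in $r$. Going back along the chain, we find that $e\in r$. If the picked facts contained a trace of $E$, the claim would extend this trace to a solution in $r$. So the transversal is trace-free.

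*From a transversal to a repair.* Take a trace-free transversal. For each picked fact, keep that fact and all far facts of its chain. For each unpicked fact, keep all near facts of its chain. We call the chains picked or unpicked accordingly. Let $r$ be the resulting repair, and suppose that $h$ is a solution in $r$.

Call an arc between facts of $r$ *crossing* if its ends lie in different pieces. Crossing arcs obey two rules.

- A copy in a picked chain is entered only through its far key, and left only through its near key.
- In an unpicked chain, the far key of a copy leads to the next copy, or from the last copy to a picked chain. For $i\ge2$, this is the only way to leave $W_i$.

Every arc of $K$ lies on a cycle with at most $|K|$ atoms. If $h$ sends the arc to a crossing arc, then it sends this cycle to a closed walk through at least two and at most $|K|$ pieces.

By the first rule, this walk cannot visit a picked chain, since it would have to visit all its copies. By the second rule, it then cannot use an arc through a far key of an unpicked chain. So it visits only $E$ and first copies of unpicked chains. It enters at least one of these first copies, necessarily at its near fact.

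We now show that $h(K)$ contains no near fact of a first copy $W_1$. Suppose that $h(A)$ is such a fact, with $A\in K$, so that the chain is unpicked. The non-key elements of $h(A)$ do not belong to $E$. Any fact with one of them in its key lies in the block of the corresponding successor of $Z_0$ in $W_1$. If that fact is in $h(K)$, then this successor is a kernel atom, because copies of tree atoms lie on no cycle.

Hence the profile of $A$ is contained in that of $Z_0$. By minimality, the two profiles are equal. So $h$ sends an arc of $K$ to an arc through the far key of $W_1$. This arc is crossing, and we have just excluded it.

It follows that no arc of $K$ is sent to a crossing arc. So $h(K)$ lies in one piece.

Suppose that this piece is a copy $W_i$. Then $h(K)$ consists of copies of kernel atoms and misses the near or the far fact. If $i=1$, it misses the near fact. In all cases the arcs among the facts of $h(K)$ are copies of arcs of $K$. So $h$ induces a non-surjective map $K\to K$ of the kind excluded by Lemma 4.2.

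Therefore $h(K)\subseteq E$. A block of $D$ whose key contains an element of $E$ contains a fact of $E$. If $T_A$ holds at such a block in $r$, then it holds there in $E$. This follows by induction on height when $r$ keeps the fact of $E$. Otherwise that fact is a kernel fact of $E$, and (T2) applies.

Applying this to the children of $K$ shows that $h(K)$ is a trace of $E$. Its facts belong to $r$, so they are all picked. This contradicts the choice of the transversal. ∎

## 8 Conclusion

For constant-free queries that are self-join-free or have disjoint keys, $\mathrm{Cert}_k$ computes certainty, for a suitable $k$, whenever any fixpoint formula does, and this property is decidable. Each remaining query in these classes is either coNP-complete or solved using Theorem 6.1.

Several questions remain. We do not know whether $k=|q|$ suffices for cyclic queries of type I, as it does for tree queries. We also do not know whether every query of type II is equivalent to bipartite matching, as $q_4$ is. Finally, the classification does not cover constants, nor self-joins combined with overlapping keys or repeated key variables. Lemma 5.4 and Theorem 6.1 make no assumption on keys, but Lemmas 4.1 and 7.4 do.
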